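# Minimax estimation of diffeomorphisms for image registration

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $J\ge2$ images on the torus of dimension $d\ge2$, observed in white noise and obtained by warping an unknown template with unknown diffeomorphisms of Hölder smoothness $\beta>1$. The template has non-integer Hölder smoothness $\alpha$. If $\alpha>\beta$, the deformations are never identifiable. If $\alpha<\beta$, we find the minimax rate for estimating them in supremum norm, with its logarithmic factor and uniformly in $J$. The templates range over a compact class of functions that have no symmetry and are exactly $\alpha$-rough everywhere and in every direction. These two properties are generic, and the lower bound holds for every such class that has positive probability under an explicit random series. The rate has four regimes, and it shows how many images are needed to register as accurately as with a known template. It is attained by a coarse-to-fine algorithm applied to band-passed images and tuned with knowledge of the class.

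**Keywords** Image registration · Diffeomorphism group · Minimax rate · Aperture problem · Optical flow · White noise model

**Mathematics Subject Classification (2020)** Primary 62G20 · Secondary 62H35

## 1 Introduction

Two images of the same organ or scene can be compared only after their points have been put in correspondence. In Grenander's pattern theory [15], this correspondence is an element of a group acting on a common template. Rigid motions form a finite dimensional group. The local distortions met in anatomy or in motion analysis call for an infinite dimensional group of diffeomorphisms, and many algorithms have been designed to compute them [6, 7, 17, 20]. This paper asks how accurately a diffeomorphism can be recovered from noisy images when the template is unknown.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We observe

$$dY_j(x)=f(\phi_j^{-1}(x))\,dx+\epsilon\,dW_j(x),\qquad x\in\mathbb T^d,\quad j=1,\dots,J,\tag{1.1}$$

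where the $W_j$ are independent white noises, $f$ is the template, and $\phi_1=\mathrm{id}$ fixes the coordinates. The parameters of interest are $\phi_2,\dots,\phi_J$.

Bigot, Loubes and Vimond [9], extending work on shifted curves [13, 25], studied this model when the deformations belong to a compact Lie group. For a differentiable template without symmetry, and under conditions on its Fourier coefficients, they obtained estimators that converge at the parametric rate $\epsilon$. They named diffeomorphism groups as the more flexible model, but their theory is finite dimensional.

A new obstacle appears in infinite dimension. A displacement along the level sets of $f$ leaves the image unchanged. This is the *aperture problem* of computer vision [17]. The usual remedy is to assume that the deformation is smooth. It is therefore natural to ask when smoothness really determines the deformation, and at what rate.

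Earlier work answers other parts of the question. Consistency results for deformable models concern the template [3, 8]. Cramér–Rao type bounds are available for translations [1, 21] and for the volume form of a diffeomorphic map [23]. Deterministic convergence results hold under a local rigidity hypothesis [19] or under a source condition [18]. A deformation can be estimated from a single image if the template is a stationary or isotropic random field [4, 11], and it can be identified from its action on several different densities [10]. We do not know of an earlier minimax rate for the deformations in (1.1).

Our results are as follows. Let the deformations have Hölder smoothness $\beta>1$ and let the template have non-integer Hölder smoothness $\alpha$. If $\alpha>\beta$, no template identifies the deformations. Suppose that $\alpha<\beta$, and put

$$\eta=\epsilon^2\log(1/\epsilon),\qquad r_*=(\epsilon^2/J)^{1/(2\alpha+d)},\qquad \kappa=\frac1{\beta+1-\alpha}.$$

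For $\alpha<1$ define

$$\rho_{\rm or}=\eta^{\frac1{2\alpha+d/\beta}},\qquad \rho_{\rm un}=\big(\eta\,r_*^{2-2\alpha}\big)^{\frac1{2+d/\beta}},\tag{1.2}$$

and for $1<\alpha<\beta$ define

$$\rho_{\rm or}=\eta^{\frac1{2\beta\kappa+d/\beta}},\qquad \rho_{\rm un}=\big(\eta\,\epsilon^2/J\big)^{\frac1{(2\beta+2\alpha+d)\kappa+d/\beta}}.\tag{1.3}$$

We prove that the minimax rate in supremum norm is

$$\rho=\max(\rho_{\rm or},\rho_{\rm un}).$$

The first term is the oracle rate, which is optimal when $f$ is known. The second is the cost of an unknown template. The upper bound holds on every compact class of templates that have no symmetry and satisfy a uniform lower bound on their local roughness. Both properties hold almost surely after an arbitrarily small random perturbation of any function in $C^\alpha$. The lower bound holds as soon as the class has positive probability under one such random series.

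The estimator is a version of the method of Lucas and Kanade [20], run from coarse to fine accuracy on band-passed images as in Bergen et al. [7]. These algorithmic ideas are classical. What is new is the choice of scales, a projection step that exploits the full smoothness of the deformation, and the proof of optimality.

Section 2 describes the model and the assumptions on the template. Section 3 constructs the estimator and bounds its error. Section 4 gives the lower bounds and the minimax rate. Section 5 treats other losses and lists the cases that remain open. The proofs are in the Appendix.

## 2 A deformation model on a diffeomorphism group

### 2.1 The group

Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$. For $\gamma>0$, the space $C^\gamma$ consists of the functions whose derivatives of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma+1-\lceil\gamma\rceil$. Throughout the paper $d\ge2$, $\beta>1$, $\alpha>0$ is not an integer, and $m=\lceil\alpha\rceil$.

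Let $\mathrm{Diff}^\beta$ be the group of diffeomorphisms of $\mathbb T^d$ of the form $\mathrm{id}+v$, with $v$ periodic and of class $C^\beta$. For a fixed $L\ge2$, the deformations in (1.1) belong to

$$\mathcal D=\{\phi\in\mathrm{Diff}^\beta:\ \|D\phi-I\|_{C^{\beta-1}}\le L,\ \det D\phi\ge1/L\}.$$

This set contains all translations, and its elements need not be close to the identity. The loss $\mathrm{dist}(\phi,\chi)$ is the supremum over $x$ of the distance in $\mathbb T^d$ between $\phi(x)$ and $\chi(x)$. When it is small, we choose lifts to $\mathbb R^d$ for which it equals $\|\phi-\chi\|_\infty$.

### 2.2 The aperture problem

Smoothness of the deformation is of no help if the template is smoother still.

**Proposition 2.1** *Let $1<\beta<\alpha$. For every $f\in C^\alpha$ there are deformations $\psi\in\mathcal D$, different from the identity and arbitrarily close to it in $C^\beta$, such that $f\circ\psi=f$. Hence no estimator is consistent over $\mathcal D$, even if $f$ is known.*

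### 2.3 Regularity assumption on the common shape

Nothing can be learned about a deformation in a region where the template is constant, so some lower bound on its variations is needed. Write $\Delta_yf=f(\cdot+y)-f$, and let $\Delta_y^m$ be the $m$-th iterate. For a ball or cube $B$, set

$$\langle u,w\rangle_B=\frac1{|B|}\int_Buw,\qquad \|u\|_B^2=\frac1{|B|}\int_B|u|^2 .$$

**Definition 2.1** Let $M>0$ and $0<c_0\le1/10$. The class $\mathcal T(M,c_0)$ consists of the functions $f$ with $\|f\|_{C^\alpha}\le M$ such that

$$\|\Delta^m_yf\|_B\ge c_0|y|^\alpha\tag{2.1}$$

for every $y$ with $0<|y|\le c_0$ and every ball $B$ of radius $|y|\log(1/|y|)$. A function is *textured* if it belongs to one of these classes.

For $\alpha<1$, this says that the local mean square increments of $f$ are of exact order $|y|^{2\alpha}$ in every direction. It is a directional analogue of the self-similarity conditions used for confidence bands [14]. The next definition plays the role of the non-invariance assumption of [9].

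**Definition 2.2** A function $f$ is *asymmetric* if the identity is the only $\psi\in\mathrm{Diff}^\beta$ with $f\circ\psi=f$. A class $\mathcal F$ is *admissible* if it is a uniformly closed subset of some $\mathcal T(M,c_0)$ and all its elements are asymmetric.

Admissible classes are compact for the uniform norm. To see that these assumptions are generic, take a non-zero $b\in C_c^\infty((1/4,3/4)^d)$ and independent fair signs $\sigma_{i,n}$. Define the periodic random series

$$g=\sum_{i\ge1}g_i,\qquad g_i(x)=2^{-i\alpha}\sum_{n\in\{0,\dots,2^i-1\}^d}\sigma_{i,n}\,b(2^ix-n),\quad x\in[0,1)^d.\tag{2.2}$$

Since $\alpha$ is not an integer, $g$ and its partial sums are bounded in $C^\alpha$ uniformly in the signs. The bound can be made as small as we wish by scaling $b$.

**Proposition 2.2** *For every $f_0\in C^\alpha$, the function $f_0+g$ is almost surely textured. If $\beta>\max(\alpha,1)$, it is also almost surely asymmetric.*

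From now on $\beta>\max(\alpha,1)$. We denote by $\Pi$ the law of $f_0+g$ when $f_0(x)=\sin(2\pi x_1)$ and $b$ is scaled so that the above bound is at most $1$. By Proposition 2.2 and inner regularity, there are admissible classes whose $\Pi$-probability is arbitrarily close to one.

## 3 The estimation procedure

### 3.1 A matching criterion based on band-pass filtering

We first explain the choice of scales informally. Suppose that the images are aligned up to a displacement of size $\delta$. This displacement is nearly constant on windows of size $h\approx\delta^{1/\beta}$. It changes the details of the image at a scale $r\ge\delta$ by about $\delta r^{\alpha-1}$, and by (2.1) it does so whatever its direction.

When $\alpha>1$, the fine structure of the deformation acts on $\nabla f$ and contaminates the same scale by about $r^\beta$. The usable scales are then $\delta\lesssim r\lesssim\delta^\kappa$, a range that opens up when $\beta>\alpha$. When $\alpha<1$, finer scales carry more signal, but the template is poorly known below the resolution $r_*$. In both cases low frequencies should be discarded, in contrast with the low-pass criterion of [9]. The rates (1.2) and (1.3) result from the balance

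$$\delta^2h^dr^{2\alpha-2}\approx\eta\,\big(1+(r_*/r)^{2\alpha+d}\big).$$

We now make this precise. Fix a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $K_t=t^{-d}K(\cdot/t)$. For a large constant $\Lambda$, define the filters

$$U_ru=(K_{r/\Lambda}-K_{\Lambda r})*u,\qquad V_ru=r\nabla U_ru .$$

For a small constant $\theta$, attach to an accuracy $\delta$ the two scales

$$h=\theta\delta^{1/\beta},\qquad r=\begin{cases}\max(\delta/\theta,\ r_*)&\text{if }\alpha<1,\\ (\theta\delta)^\kappa&\text{if }\alpha>1.\end{cases}\tag{3.1}$$

An image $Y$ is aligned by a diffeomorphism $\chi$ through its action on test functions:

$$\int\varphi\,d(Y\circ\chi)=\int\varphi(\chi^{-1}(x))\det D\chi^{-1}(x)\,dY(x).$$

The mean of $Y_j\circ\chi$ is $f\circ\phi_j^{-1}\circ\chi$.

Suppose that we have current estimates $\chi_1=\mathrm{id},\chi_2,\dots,\chi_J$ and two independent copies $Y'$ and $Y''$ of the data. Put

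$$G=\frac1J\sum_jV_r(Y_j'\circ\chi_j),\qquad G'=\frac1J\sum_jV_r(Y_j''\circ\chi_j),\qquad Z_j=U_r(Y_j''\circ\chi_j-Y_1'').$$

With $B=B(x,h)$, the residual displacement of image $j$ at $x$ is estimated by

$$\hat v_j(x)=r\,\hat\Gamma^{-1}\langle G,Z_j\rangle_B,\qquad\hat\Gamma=\langle G,G'^{\,T}\rangle_B.\tag{3.2}$$

This solves the Lucas–Kanade equations with $G$ as an instrument. Using two copies removes the bias caused by a noisy gradient, which is discussed in [12].

### 3.2 A coarse-to-fine algorithm

Independent copies are obtained by the usual splitting of white noise. Given weights $w_k>0$ with sum one, consider independent copies of (1.1) with noise levels $\epsilon/\sqrt{w_k}$. Their weighted mean is sufficient and has the law of the data. The copies can therefore be simulated from the data, and the same is true if the sum of the weights is less than one. Estimators are allowed to be randomized throughout the paper.

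Fix a small constant $\bar\delta$ and a large constant $C_*$. Let $n$ be the largest integer with $2^{-n}\bar\delta\ge C_*\rho$, and let $\delta_l=2^{l-n}\bar\delta$. We use one copy of weight $1/2$ for the initialization. For each $l=1,\dots,n$ we use two further copies, each with noise variance $\tau_l^2=4l(l+1)\epsilon^2$.

**Initialization:** set $\chi_1=\mathrm{id}$. For $j\ge2$, obtain $\chi_j$ by maximizing the likelihood of images $1$ and $j$ over a fixed finite subset of $\mathcal F\times\mathcal D$, chosen in the Appendix.

**Step $l$, for $l=n,\dots,1$:** take $\delta=\delta_l$ and the scales (3.1). Compute (3.2) on a regular grid $\mathcal X_\delta$ that comes within $\theta\delta$ of every point. For $j\ge2$, replace $\chi_j$ by a measurably chosen map $\chi_j^+$, with $\chi_j^+-\mathrm{id}$ periodic, such that

$$\|D\chi_j^+-I\|_{C^{\beta-1}}\le L,\qquad|\chi_j^+(x+\hat v_j(x))-\chi_j(x)|\le\delta/8\quad\text{for all }x\in\mathcal X_\delta.\tag{3.3}$$

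**Output:** the final maps $\hat\phi_j=\chi_j$.

The constraints (3.3) are convex. If some $\hat\Gamma$ is singular, if (3.3) has no solution, or if $\det D\chi_j^+$ falls below $1/(2L)$, the algorithm stops and returns the identity.

**Theorem 3.1** *Let $\beta>\max(\alpha,1)$, let $\mathcal F\subset\mathcal T(M,c_0)$ be admissible and let $A\ge1$. The constants of the algorithm can be chosen so that, for all small $\epsilon$ and all $2\le J\le\epsilon^{-A}$,*

$$\sup_{f\in\mathcal F,\ \phi_2,\dots,\phi_J\in\mathcal D}\ \mathbb P\Big(\max_j\mathrm{dist}(\hat\phi_j,\phi_j)>2C_*\rho\Big)\le\epsilon^A .$$

*The constant $\bar\delta$ depends only on $d,\alpha,\beta,L,M,c_0$. If the deformations are restricted by $\mathrm{dist}(\phi_j,\mathrm{id})\le\bar\delta$, the same bound holds over the whole class $\mathcal T(M,c_0)$, with the identity as initialization.*

## 4 Optimality of the estimators

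### 4.1 Lower bounds

The first bound below holds at every single template. The second holds on every set of templates that is not negligible for $\Pi$.

**Theorem 4.1** *Let $\beta>\max(\alpha,1)$ and take $\phi_j=\mathrm{id}$ for $j\ne2$. The following limits hold as $\epsilon\to0$, uniformly in $J\ge2$.*

*(i) For every $f\in C^\alpha$ there is $c>0$ such that, for estimators that may depend on $f$,*

$$\inf_{\hat\phi}\sup_{\phi_2\in\mathcal D}\mathbb P\big(\mathrm{dist}(\hat\phi,\phi_2)\ge c\rho_{\rm or}\big)\to1 .$$

*(ii) For every Borel set $\mathcal F$ with $\Pi(\mathcal F)>0$ there is $c>0$ such that*

$$\inf_{\hat\phi}\sup_{f\in\mathcal F,\ \phi_2\in\mathcal D}\mathbb P\big(\mathrm{dist}(\hat\phi,\phi_2)\ge c\rho\big)\to1 .$$

*Both statements remain true if $\phi_2$ is restricted to a fixed uniform neighbourhood of the identity.*

### 4.2 The minimax rate

Combining the two theorems gives the main result.

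**Theorem 4.2** *Let $d\ge2$, let $\alpha>0$ be a non-integer and let $\beta>\max(\alpha,1)$. Let $\mathcal F$ be admissible with $\Pi(\mathcal F)>0$. There are constants $c,C>0$ such that, for all small $\epsilon$ and all $J\ge2$,*

$$c\,\rho\ \le\ \inf_{\hat\phi}\ \sup_{f\in\mathcal F,\ \phi_2,\dots,\phi_J\in\mathcal D}\ \max_j\,\mathbb E\,\mathrm{dist}(\hat\phi_j,\phi_j)\ \le\ C\rho .$$

*The same holds with $\mathcal F=\mathcal T(M,c_0)$, for $M$ large and $c_0$ small, if $\mathrm{dist}(\phi_j,\mathrm{id})\le\bar\delta$ for all $j$. If the template is known, textured and asymmetric, the minimax rate is $\rho_{\rm or}$.*

Table 1 illustrates the result for planar images.

**Table 1** Exponent of $\epsilon$ in the minimax rate for $d=\beta=2$, logarithms omitted

| Smoothness of the template | Known template | Unknown template, $J=2$ |
|---|---|---|
| $0<\alpha<1$ | $2/(2\alpha+1)$ | $4/(3\alpha+3)$ |
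| $1<\alpha\le5/3$ | $2(3-\alpha)/(7-\alpha)$ | $2(3-\alpha)/(7-\alpha)$ |
| $5/3<\alpha<2$ | $2(3-\alpha)/(7-\alpha)$ | $4(3-\alpha)/(9+\alpha)$ |
| $\alpha>2$ | not identifiable | not identifiable |

### 4.3 The difference between finite and infinite dimensional groups

Three features of the rate are worth comparing with the theory of [9].

First, smoother templates are harder to register. If $\phi_j$ itself were observed in white noise, the rate would be $\eta^{\beta/(2\beta+d)}$. The rate $\rho$ is faster than this for $\alpha<1$ and slower for $\alpha>1$.

Second, the transition at $\alpha=\beta$ is discontinuous. The exponent tends to a positive limit as $\alpha$ increases to $\beta$, and identifiability is lost beyond that point.

Third, additional images can improve the rate. Put $r_{\rm or}=\rho_{\rm or}$ if $\alpha<1$ and $r_{\rm or}=\rho_{\rm or}^\kappa$ if $\alpha>1$. By (1.2) and (1.3),

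$$\rho_{\rm un}\le\rho_{\rm or}\iff r_*\le r_{\rm or}\iff J\ge J_*:=\epsilon^2r_{\rm or}^{-(2\alpha+d)}.\tag{4.1}$$

For $\alpha<1$, the critical number $J_*$ equals $\epsilon^{-2d(\beta-1)/(2\alpha\beta+d)}$ up to a logarithmic factor. For $\alpha>1$, two images attain the oracle rate if and only if

$$2\beta(\beta-\alpha)\ge d(\alpha-1).$$

So an unknown differentiable template, which does not change the rate in the setting of [9], can cost a power of $\epsilon$ on a diffeomorphism group.

## 5 Some extensions

The exponents do not depend on the choice of the supremum norm. Let $\rho'$ be defined like $\rho$, with $\epsilon^2$ in place of $\eta$.

**Proposition 5.1** *Under the assumptions of Theorem 4.2, replace the supremum over $x$ in the loss by an $L^p$ norm, $1\le p<\infty$. The minimax risk then lies between $c\rho'$ and $C\rho$.*

We have not closed this logarithmic gap. Nor have we treated integer values of $\alpha$, the boundary $\alpha=\beta$, or adaptation to the parameters of the classes. Fractional Gaussian fields of index $\alpha$ miss $C^\alpha$ by a logarithmic factor, so Definition 2.1 does not cover them as it stands.

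## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $\epsilon$, $J$ or the scales. We use the following standard facts on Hölder spaces. The first three are in [16, Appendix A], and the fourth follows from the composition estimates given there and Gronwall's lemma.

* **(H1)** Consider maps whose derivatives are bounded in $C^{\beta-1}$ and whose Jacobians are bounded below. Their inverses and pairwise products satisfy bounds of the same kind.
* **(H2)** For $0<\gamma<\gamma'$, $\|u\|_{C^\gamma}\le C\|u\|_\infty^{1-\gamma/\gamma'}\|u\|_{C^{\gamma'}}^{\gamma/\gamma'}$.
* **(H3)** $\|uw\|_{C^\beta}\le C(\|u\|_{C^\beta}\|w\|_\infty+\|u\|_\infty\|w\|_{C^\beta})$.
* **(H4)** If $\|X\|_{C^\beta}\le1$, the time-one flow $\phi$ of the vector field $X$ satisfies $\|\phi-\mathrm{id}\|_{C^\beta}\le C\|X\|_{C^\beta}$.

By Taylor's formula, a function $f\in C^\alpha$ with $\alpha<\beta$ satisfies $\|D^k(f-K_t*f)\|_\infty\le Ct^{\alpha-k}$ for $k<\alpha$, and $\|D^k(K_t*f)\|_\infty\le Ct^{\alpha-k}$ for $k>\alpha$. Hence

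$$\|D^kU_rf\|_\infty\le Cr^{\alpha-k},\qquad k=0,1,2.\tag{A.1}$$

**Proof of Proposition 2.1** The claim is trivial for constant $f$. Otherwise, after relabelling the coordinates, $\partial_1f(x_0)\ne0$ at some point $x_0$. Then $\Xi(x)=(f(x),x_2,\dots,x_d)$ is a $C^\alpha$ chart on a small neighbourhood $O$ of $x_0$. Take a non-zero $w\in C_c^\infty(\Xi(O))$ and put $S_t(y)=y+tw(y)e_2$.

For small $t\ne0$, extend $\psi_t=\Xi^{-1}\circ S_t\circ\Xi$ by the identity outside $O$. This is a non-trivial diffeomorphism, and $f\circ\psi_t=f$ because $S_t$ preserves the first coordinate. The maps $\psi_t-\mathrm{id}$ are bounded in $C^\alpha$ and tend to zero uniformly as $t\to0$. By (H2) they tend to zero in $C^\beta$. □

**Proof of Proposition 2.2** Let $f=f_0+g$. We call the dyadic cubes of side $2^{-i}$ the *cells* of level $i$.

*Texture.* Let $\tau=1/(8m)$. For $\tau\le|z|\le2\tau$, the function $\Delta_z^mb$ is supported in the unit cube. It is non-zero, as its Fourier transform shows. By compactness, its $L^2$ norm is at least some $\mu>0$.

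Fix a small $y$ and let $i$ satisfy $\tau\le2^i|y|<2\tau$. A ball $B$ of radius $|y|\log(1/|y|)$ contains $N\ge c\,i^d$ cells of level $i$, which fill at least half of it. Condition on all other levels. On such a cell $Q$, with index $n$,

$$\Delta_y^mf=H+\sigma_{i,n}2^{-i\alpha}(\Delta^m_{2^iy}b)(2^i\cdot-n),$$

where $H$ does not depend on the signs of level $i$. By the parallelogram law, at least one of the two values of $\sigma_{i,n}$ gives $\|\Delta_y^mf\|_Q\ge\mu2^{-i\alpha}$. By Hoeffding's inequality, this bound holds on at least $N/4$ cells with probability at least $1-e^{-N/8}$. In that case $\|\Delta_y^mf\|_B\ge c|y|^\alpha$.

For fixed $i$, the quantity $\|\Delta_y^mf\|_B^2$ is Hölder in $y$ and in the centre of $B$, with a constant at most $2^{Ci}$ whatever the signs. After halving $c$, it is thus enough to check the bound on a net with $2^{C'i}$ points. Since $d\ge2$, the series $\sum_i2^{C'i}e^{-ci^d}$ converges, and the Borel–Cantelli lemma gives (2.1) for a random $c_0>0$.

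*Asymmetry.* Any $\psi\ne\mathrm{id}$ maps some ball $B$ into a disjoint ball $B'$, both with rational centre and radius. By countability, we may fix $B$, $B'$ and a bound on $\|D\psi\|_{C^{\beta-1}}$. Let $\Psi$ be the resulting set of diffeomorphisms.

A Hölder ball has metric entropy at most $Ct^{-d/\beta}$ at uniform radius $t$ [24, Theorem 2.7.1]. So $\Psi$ contains a net $\Psi_i$ of radius $c2^{-i\max(\alpha,1)}$ and cardinality at most $\exp(C2^{id\max(\alpha,1)/\beta})$. If $c$ is small and $f\circ\psi=f$ for some $\psi\in\Psi$, then some $\psi'\in\Psi_i$ satisfies

$$\sup_B|f-f\circ\psi'|<2^{-i\alpha}\|b\|_\infty .$$

Condition on all signs except those of the cells of level $i$ inside $B$. There are at least $c'2^{id}$ such cells. The conditioning determines $f$ on $B'$, hence $f\circ\psi'$ on $B$. For each $\psi'$, at most one configuration of the remaining signs satisfies the last inequality. The probability of a symmetry in $\Psi$ is therefore at most $|\Psi_i|\,2^{-c'2^{id}}$. This tends to zero as $i\to\infty$ because $\beta>\max(\alpha,1)$. □

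The proof of Theorem 3.1 rests on two deterministic lemmas. The first says that the filtered image has no aperture problem.

**Lemma A.1** *There are $\Lambda,r_1,c_1>0$ with the following property. If $f\in\mathcal T(M,c_0)$, $r\le r_1$ and $4r\log(1/r)\le h\le1/4$, then for every $x$ and every unit vector $e$,*

$$\|e\cdot V_rf\|_{B(x,h)}\ge c_1r^\alpha .$$

*Proof* Let $y=re$ and $\ell=r\log(1/r)$. Since $f-U_rf=(f-K_{r/\Lambda}*f)+K_{\Lambda r}*f$, we have

$$\|\Delta_y^m(f-U_rf)\|_\infty\le C(\Lambda^{-\alpha}+\Lambda^{\alpha-m})r^\alpha,$$

with $C$ independent of $\Lambda$ when $\Lambda r\le1$. Fix $\Lambda$ so that the right side is at most $c_0r^\alpha/2$. By (2.1), $\|\Delta_y^mU_rf\|_{B(z,\ell)}\ge c_0r^\alpha/2$ for every $z$. Squaring and integrating over $z\in B(x,h/4)$ gives

$$\int_{B(x,h/2)}|\Delta_y^mU_rf|^2\ge c\,h^dr^{2\alpha}.$$

Now $\Delta_yU_rf=\int_0^1(e\cdot V_rf)(\cdot+ty)\,dt$. So $\Delta_y^mU_rf$ is a combination, of total weight $2^{m-1}$, of translates of $e\cdot V_rf$ by at most $mr$. For small $r_1$ we have $mr\le h/2$, and Minkowski's inequality concludes. □

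The second lemma says that filtering nearly commutes with warping. It is an elementary instance of paracomposition [2].

**Lemma A.2** *Let $\|f\|_{C^\alpha}\le M$. Let $\psi=\mathrm{id}+v$ be a diffeomorphism with $D\psi$ and $D\psi^{-1}$ bounded in $C^{\beta-1}$. For $S=U_r$ or $S=V_r$, and $r\le r_1$,*

$$\|S(f\circ\psi)-(Sf)\circ\psi\|_\infty\le C\big(\|Dv\|_\infty r^\alpha+r^\beta\mathbf 1_{\alpha>1}\big).$$

*Proof* The kernel $k$ of $S$ is supported in $B(0,\Lambda r)$ and satisfies $|k|\le Cr^{-d}$ and $|Dk|\le Cr^{-d-1}$. It annihilates polynomials of degree at most $\lceil\beta\rceil$.

Fix $z$ and write $f=T+R$, where $T$ is the Taylor polynomial of degree $m-1$ of $f$ at $\psi(z)$. Then $ST=0$. If $\alpha<1$, then $T$ is constant and $S(T\circ\psi)=0$. If $\alpha>1$, then $T\circ\psi$ is bounded in $C^\beta$ near $z$, so $|S(T\circ\psi)(z)|\le Cr^\beta$.

For the remainder, a change of variables gives

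$$S(R\circ\psi)(z)-(SR)(\psi(z))=\int R(y)\big[k(z-\psi^{-1}(y))\det D\psi^{-1}(y)-k(\psi(z)-y)\big]\,dy .$$

The bracket vanishes unless $|y-\psi(z)|\le Cr$, and there $|R(y)|\le Cr^\alpha$. The two arguments of $k$ differ by $v(\psi^{-1}(y))-v(z)$, which is at most $C\|Dv\|_\infty r$. Moreover $|\det D\psi^{-1}-1|\le C\|Dv\|_\infty$. So the bracket is at most $C\|Dv\|_\infty r^{-d}$, and the lemma follows. □

**Proof of Theorem 3.1** The constant $\Lambda$ is given by Lemma A.1. We then choose $\theta$, $\bar\delta$ and $C_*\ge1$, in this order. Constants written $C$, or implied by $O(\cdot)$, do not depend on these three.

*The scales.* Once $\theta$ is fixed, we can take $\bar\delta$ so small that, for $\rho\le\delta\le\bar\delta$, the scales (3.1) satisfy

$$\delta\le\theta r,\qquad r\le r_1,\qquad4r\log(1/r)\le h\le1/4,\qquad r^\beta\mathbf 1_{\alpha>1}\le\theta\delta r^{\alpha-1}.\tag{A.2}$$

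For $\alpha>1$, this follows from $1/\beta<\kappa<1$. For $\alpha<1$, note that $\eta\ge\epsilon^2/J=r_*^{2\alpha+d}$. Hence $\rho_{\rm un}^{2+d/\beta}\ge r_*^{d+2}$, that is,

$$r_*\le\rho_{\rm un}^{\,\nu},\qquad\nu=\frac{2+d/\beta}{d+2}>\frac1\beta .\tag{A.3}$$

Thus $r\le\max(\delta/\theta,\delta^\nu)$, which gives (A.2).

Next define

$$\mathcal I(\delta)=\frac{\delta^2h^dr^{2\alpha-2}}{1+(r_*/r)^{2\alpha+d}} .$$

For some $c_\theta>0$ we have

$$\mathcal I(\delta)\ge c_\theta\times\begin{cases}\min\big(\delta^{2\alpha+d/\beta},\ \delta^{2+d/\beta}r_*^{2\alpha-2}\big)&\text{if }\alpha<1,\\[2pt] \min\big(\delta^{2\beta\kappa+d/\beta},\ \delta^{(2\beta+2\alpha+d)\kappa+d/\beta}J/\epsilon^2\big)&\text{if }\alpha>1,\end{cases}$$

where the second line uses $2+(2\alpha-2)\kappa=2\beta\kappa$. With $a_0=2\min(\alpha,1)$, the definition of $\rho$ gives

$$\mathcal I(\delta)\ge c_\theta(\delta/\rho)^{a_0}\eta\qquad\text{for }\delta\ge\rho.\tag{A.4}$$

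*Initialization.* The map $\Phi(f,\phi)=(f,f\circ\phi^{-1})$ from the compact set $\mathcal F\times\mathcal D$ to $L^2\times L^2$ is continuous. It is injective by asymmetry. So there is $\zeta>0$ such that $\|\Phi(f,\phi)-\Phi(f',\phi')\|\le3\zeta$ implies $\mathrm{dist}(\phi,\phi')\le\bar\delta$.

Use in the initialization a finite set whose image is a $\zeta$-net of the range of $\Phi$. A point of the net farther than $3\zeta$ from the truth has larger likelihood than the nearest point with probability at most $e^{-c/\epsilon^2}$. So, with probability $1-o(\epsilon^A)$, the initial estimates satisfy $\|\chi_j-\phi_j\|_\infty\le\bar\delta=\delta_n$ for all $j$. For deformations within $\bar\delta$ of the identity, the choice $\chi_j=\mathrm{id}$ already has this property.

*The induction.* Consider step $l$ and write $\delta=\delta_l$, $\tau=\tau_l$. Condition on the earlier copies. Suppose that, for all $j$,

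$$\|\chi_j-\phi_j\|_\infty\le\delta,\qquad\|D\chi_j-I\|_{C^{\beta-1}}\le L,\qquad\det D\chi_j\ge1/(2L).\tag{A.5}$$

We show that, with high probability, the maps $\chi_j^+$ satisfy (A.5) with $\delta/2$ in place of $\delta$.

Write $\psi_j=\phi_j^{-1}\circ\chi_j=\mathrm{id}+v_j$. By (H1) and (H2), $\|v_j\|_\infty\le C\delta$ and $\|Dv_j\|_\infty\le C\delta^{1-1/\beta}$. Therefore

$$r\|Dv_j\|_\infty\le h\|Dv_j\|_\infty\le C\theta\delta.\tag{A.6}$$

Fix $x\in\mathcal X_\delta$ and $B=B(x,h)$. Put $a=V_rf$ and $\Gamma=\langle a,a^T\rangle_B$. By (A.1) and Lemma A.1,

$$|a|\le Cr^\alpha,\qquad\Gamma\succeq c_1^2r^{2\alpha}I .$$

*The means.* Let $\bar G=\mathbb EG=\mathbb EG'$ and $\bar Z_j=\mathbb EZ_j$. By Lemma A.2, (A.2) and (A.6), replacing $S(f\circ\psi_j)$ by $(Sf)\circ\psi_j$ costs $O(\theta\delta r^{\alpha-1})$. Taylor's formula and (A.1) give

$$U_rf\circ\psi_j-U_rf=a\cdot v_j/r+O(\delta^2r^{\alpha-2}),\qquad a\circ\psi_j=a+O(\delta r^{\alpha-1}).$$

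By (A.6), $v_j$ varies by at most $C\theta\delta$ on $B$. Since $\delta\le\theta r$, we obtain, uniformly on $B$,

$$\bar G=a+O(\theta r^\alpha),\qquad\bar Z_j=a\cdot v_j(x)/r+O(\theta\delta r^{\alpha-1}).\tag{A.7}$$

*The noise.* The integral of $\varphi$ against an aligned copy has variance at most $2L\tau^2\|\varphi\|_2^2$. The kernels of $U_r$ and $V_r$ have $L^1$ norm at most $C$ and $L^2$ norm at most $Cr^{-d/2}$. Let $N$ be any coordinate of $G-\bar G$, $G'-\bar G$ or $Z_j-\bar Z_j$. By Young's inequality,

$$\operatorname{Var}\langle N,\varphi\rangle_B\le C\tau^2h^{-d}\|\varphi\|_B^2 .$$

Since the $J$ images are independent, we also have $\mathbb E\|G-\bar G\|_B^2\le C\tau^2/(Jr^d)$.

Let $\lambda=A'\log(1/\epsilon)$, with $A'$ fixed below, and put

$$s=\tau\sqrt\lambda\,h^{-d/2}r^{-\alpha},\qquad q=\tau J^{-1/2}r^{-\alpha-d/2}.$$

Then $q^2=(\tau/\epsilon)^2(r_*/r)^{2\alpha+d}$. By (A.4) and $\delta\ge2^lC_*\rho$,

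$$\Big(\frac{s(1+q)r}\delta\Big)^2\le\frac{2A'(\tau/\epsilon)^4\eta}{\mathcal I(\delta)}\le\frac{CA'l^4}{c_\theta(2^lC_*)^{a_0}} .$$

We choose $C_*$ so large that, for every $l\ge1$,

$$s(1+q)\le\theta\delta/r\le1.\tag{A.8}$$

Gaussian concentration now shows that $\|G\|_B\le Cr^\alpha(1+q+s)\le C'r^\alpha(1+q)$, except with probability $e^{-\lambda}$. Decompose

$$\hat\Gamma=\langle\bar G,\bar G^T\rangle_B+\langle G-\bar G,\bar G^T\rangle_B+\langle G,(G'-\bar G)^T\rangle_B,$$

$$\langle G,Z_j\rangle_B=\langle\bar G,\bar Z_j\rangle_B+\langle G-\bar G,\bar Z_j\rangle_B+\langle G,Z_j-\bar Z_j\rangle_B .$$

Each coordinate of the four random terms has the form $\langle N,\varphi\rangle_B$, where $\varphi$ is independent of $N$ and $\|\varphi\|_B\le Cr^\alpha(1+q)$. Except with probability $Ce^{-\lambda}$, these terms are thus at most $Cr^{2\alpha}s(1+q)$, which is $O(\theta\delta r^{2\alpha-1})$ by (A.8). Together with (A.7), this gives

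$$\hat\Gamma=\Gamma+O(\theta r^{2\alpha}),\qquad r\langle G,Z_j\rangle_B=\Gamma v_j(x)+O(\theta\delta r^{2\alpha}).$$

For small $\theta$, the matrix $\hat\Gamma$ is invertible with $\|\hat\Gamma^{-1}\|\le Cr^{-2\alpha}$, and therefore

$$|\hat v_j(x)-v_j(x)|\le C\theta\delta.\tag{A.9}$$

Since $\rho\ge\epsilon^{\max(1,1/\alpha)}$, the number of triples $(l,j,x)$ is at most a fixed power of $1/\epsilon$. We choose $A'$ so that the sum of all the failure probabilities is at most $\epsilon^A/2$.

*The update.* We have $\phi_j(x+v_j(x))=\chi_j(x)$. By (A.9), the true map $\phi_j$ satisfies (3.3) when $\theta$ is small, so these constraints have a solution. Any solution $\chi_j^+$ is within $\delta/4$ of $\phi_j$ at the points $x+\hat v_j(x)$, $x\in\mathcal X_\delta$.

These points are $C\theta\delta$-dense, by (A.9) and because $\psi_j$ is a Lipschitz bijection. Both $\chi_j^+$ and $\phi_j$ are Lipschitz, so

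$$\|\chi_j^+-\phi_j\|_\infty\le\delta/4+C\theta\delta\le\delta/2 .$$

By (H2), $\|D\chi_j^+-D\phi_j\|_\infty\le C\bar\delta^{1-1/\beta}$. Hence $\det D\chi_j^+\ge1/(2L)$ for small $\bar\delta$. This completes the induction, and the final error is at most $\delta_0<2C_*\rho$. □

The lower bounds also use two lemmas. The first is a standard testing argument.

**Lemma A.3** *Let $\omega_1,\dots,\omega_N$ be independent fair bits. Given the bits, we observe independent variables with laws $P_{k,\omega_k}$, $k\le N$. Suppose that for each $k$ some probability $R_k$ satisfies*

$$\mathrm{KL}(R_k,P_{k,0})+\mathrm{KL}(R_k,P_{k,1})\le\mathcal K .$$

*Then any estimator finds all the bits with probability at most $(1-e^{-\mathcal K}/4)^N$.*

*Proof* Let $p_0,p_1$ be densities of $P_{k,0},P_{k,1}$. Jensen's inequality under $R_k$ gives $\int\sqrt{p_0p_1}\ge e^{-\mathcal K/2}$. By Le Cam's inequality [22, Lemma 2.3], the Bayes error for bit $k$ is

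$$\tfrac12\int\min(p_0,p_1)\ge\tfrac14\Big(\int\sqrt{p_0p_1}\Big)^2\ge\tfrac14e^{-\mathcal K}.$$

The posterior is a product measure, so the optimal probabilities of success multiply. □

The second lemma measures how well a random sign hides a weak feature. Moment expansions of this kind are used for multi-reference alignment in [5].

**Lemma A.4** *Let $\sigma$ be a random sign with mean $\mu$, and let $P_u$ be the law of the signal $\sigma u$ observed in unit white noise. If $\|u\|_2,\|u'\|_2\le s\le s_0$, then*

$$\mathrm{KL}(P_u,P_{u'})\le C(s_0)\,\|u-u'\|_2^2\,(\mu^2+s^2).$$

*Proof* By convexity, the divergence is at most $\|u-u'\|_2^2/2$. This settles the case $|\mu|\ge1/2$. Otherwise, the density of $P_u$ with respect to pure noise is

$$p_u=e^{-\|u\|_2^2/2}\big(\cosh W(u)+\mu\sinh W(u)\big)\ge e^{-s_0^2/2}/2,$$

and likewise for $u'$. Bounding the divergence by the chi-square distance and expanding in Wiener chaos, we get

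$$\mathrm{KL}(P_u,P_{u'})\le C\,\mathbb E(p_u-p_{u'})^2=C\sum_{k\ge1}\frac{(\mathbb E\sigma^k)^2}{k!}\|u^{\otimes k}-u'^{\otimes k}\|^2 .$$

It remains to use $\|u^{\otimes k}-u'^{\otimes k}\|\le ks^{k-1}\|u-u'\|_2$. □

**Proof of Theorem 4.1** We first build a family of deformations, and then treat the two statements.

*A family of deformations.* Let $\zeta$ be a small constant and let $\delta\le\zeta$ tend to zero with $\epsilon$. In this proof, $h$ is the smallest power of two with $h^\beta\ge\delta/\zeta$. Let $\mathcal Q$ be the set of dyadic cubes of side $h$ inside a fixed cube $Q_0$. Their number is $N\asymp h^{-d}$. Fix $w\in C_c^\infty((0,1)^d)$ equal to one on $[1/4,3/4]^d$, and let $w_Q$ be its rescaled copy on $Q$.

If $\alpha<1$, put $\xi=e_2$. If $\alpha>1$, let $r$ be the smallest power of two with $r\ge(\delta/\zeta)^\kappa$, so that $r\le h$. We shall specify a smooth function $F$ with

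$$\|\nabla F\|_\infty\le C,\qquad\|F\|_{C^{\beta+1}}\le Cr^{\alpha-\beta-1},\qquad|\partial_1F|\ge c\ \text{ on }Q_0,\tag{A.10}$$

and we put $\xi=(-\partial_2F,\partial_1F,0,\dots,0)$.

For $\omega\in\{0,1\}^{\mathcal Q}$, let $\phi_\omega$ be the time-one flow of

$$X_\omega=\delta\sum_Q\omega_Qw_Q\,\xi .$$

By (H3) and the choice of $h$ and $r$, we have $\|X_\omega\|_{C^\beta}\le C\zeta$. We fix $\zeta$ so small that $\phi_\omega\in\mathcal D$, which is possible by (H4). These maps have the following properties.

* The map $\phi_\omega$ preserves each cube $Q$, and its restriction to $Q$ depends only on $\omega_Q$.
* We have $\|\phi_\omega^{\pm1}-\mathrm{id}\|_\infty\le C\delta$.
* If $\omega_Q=1$, then $|\phi_\omega(x)-x|\ge c'\delta$ wherever $w_Q(x)=1$. Indeed $\|DX_\omega\|_\infty\to0$ by (H2), so $\phi_\omega-\mathrm{id}=X_\omega+o(\delta)$.
* If $\alpha>1$, then $F\circ\phi_\omega^{-1}=F$, because $\xi\cdot\nabla F=0$.

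Take $\phi_2=\phi_\omega$ with $\omega$ uniformly distributed. An estimator with error less than $c'\delta/2$ determines $\omega$.

We shall take $\delta=t\rho_{\rm or}$ or $\delta=t\rho_{\rm un}$, with a constant $t\le\zeta$. Then $\log N\ge c\log(1/\epsilon)$, uniformly in $J$ and $t$. With $a_0=2\min(\alpha,1)$, we shall show that Lemma A.3 applies to the restrictions of the data to the cubes, with

$$\mathcal K\le Ct^{a_0}\eta/\epsilon^2=Ct^{a_0}\log(1/\epsilon).\tag{A.11}$$

For small $t$, this is at most $\frac12\log N$. The probability of an error less than $c'\delta/2$ is then at most $e^{-\sqrt N/4}$, which tends to zero.

*Proof of (i).* Take $\delta=t\rho_{\rm or}$. Only $Y_2$ depends on $\omega$. Taking for $R_Q$ its law on $Q$ under $\omega_Q=0$, we must bound

$$\frac1{2\epsilon^2}\int_Q|f\circ\phi_\omega^{-1}-f|^2 .$$

If $\alpha<1$, this is at most $Ch^d\delta^{2\alpha}/\epsilon^2$, and (A.11) follows from (1.2).

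Let $\alpha>1$. If $f$ is constant, we use $\xi=e_2$ and the divergence is zero. Otherwise, after relabelling the coordinates, $|\partial_1f|$ is bounded below on some cube $Q_0$. Then $F=K_r*f$ satisfies (A.10). Since $\phi_\omega$ preserves $F$,

$$|f\circ\phi_\omega^{-1}-f|=|(f-F)\circ\phi_\omega^{-1}-(f-F)|\le C\delta r^{\alpha-1}.$$

The divergence is thus at most $C\delta^{2\beta\kappa+d/\beta}/\epsilon^2$, and (A.11) follows from (1.3).

*Proof of (ii).* When $\rho_{\rm un}\le\rho_{\rm or}$, we apply (i) to one fixed element of $\mathcal F\cap C^\alpha$. Suppose from now on that $\rho_{\rm un}>\rho_{\rm or}$. Take $\delta=t\rho_{\rm un}$ and $Q_0=[0,1/8]^d$. If $\alpha<1$, let $r$ be the smallest power of two with $r\ge r_*$. In both cases, for small $\epsilon$,

$$r\le h,\qquad r\le2r_*.\tag{A.12}$$

For $\alpha<1$, the first inequality follows from (A.3). For $\alpha>1$, the second follows from

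$$\rho_{\rm un}^{(2\alpha+d)\kappa}=\frac{\epsilon^2}J\Big(\frac{\rho_{\rm or}}{\rho_{\rm un}}\Big)^{2\beta\kappa+d/\beta}\le r_*^{2\alpha+d}.$$

Draw $f$ from $\Pi$ and write $r=2^{-i_0}$. We reveal the coarse part

$$F=f_0+\sum_{i<i_0}g_i$$

to the statistician and condition on it. If $\alpha>1$, it satisfies (A.10), because $\partial_1f_0>4$ on $Q_0$ and the partial sums of $g$ have $C^\alpha$ norm at most one. If $\alpha<1$, it satisfies $\|\nabla F\|_\infty\le Cr^{\alpha-1}$.

The image $Y_2$ and the average of the other $J-1$ images are jointly sufficient. We replace them by a more informative experiment in which the levels are observed separately. For $l\ge0$, put

$$r_l=2^{-l}r,\qquad\tau_l^2=\frac{\epsilon^2}{(l+2)(l+3)},$$

so that $\sum_l\tau_l^2=\epsilon^2/2$. With independent white noises, we observe:

* the signal $F\circ\phi_\omega^{-1}$ at noise level $\epsilon/\sqrt2$;
* for each $l$, the *reference* signal $g_{i_0+l}$ at noise level $\tau_l/\sqrt{J-1}$;
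* for each $l$, the *warped* signal $g_{i_0+l}\circ\phi_\omega^{-1}$ at noise level $\tau_l$.

Summing the observations of the first and third kinds gives $Y_2$. Summing those of the second kind, and adding $F$ and an independent noise, gives the average of the other images. Since $r\le h$, each hidden cell lies in a single dyadic cube of side $h$. So, given $F$ and $\omega$, the observations are independent across cubes and across levels, and those outside the cubes of $\mathcal Q$ carry no information on $\omega$.

Fix $Q$. We construct $R_Q$ as a product measure over the levels. For the observation of $F\circ\phi_\omega^{-1}$, take its law under $\omega_Q=0$. The contribution to $\mathcal K$ is zero if $\alpha>1$, and at most $Ch^d\delta^2r^{2\alpha-2}/\epsilon^2$ if $\alpha<1$.

Now consider level $l$, which has $(h/r_l)^d$ cells in $Q$. Let $b_n$ be the bump of cell $n$ in (2.2), including its amplitude, and let $\sigma_n$ be its sign. Put $u_n=b_n/\tau_l$ and $u_n'=u_n\circ\phi_\omega^{-1}$ for $\omega_Q=1$. Both have $L^2$ norm at most

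$$s_l=Cr_l^{\alpha+d/2}/\tau_l,$$

and $\sup_ls_l\le C$ by (A.12).

The reference observation has the same law under both values of $\omega_Q$. Given this observation, the signs are independent, with conditional means $\mu_n$. Put $a^2=(J-1)\|u_n\|_2^2$ and let $Z$ be a standard normal variable. Then

$$\mathbb E\mu_n^2=\mathbb E\,\sigma_n\mu_n=\mathbb E\tanh(a^2+aZ)\le a^2\le Js_l^2,\tag{A.13}$$

because $\tanh$ is odd and $1$-Lipschitz. We distinguish two cases.

*Small displacement.* Suppose that $\phi_\omega$ moves points by at most $r_l/4$. Then $u_n'$ is still supported in cell $n$, and $\|u_n-u_n'\|_2\le Cs_l\delta/r_l$. Given the reference, the law of the warped observation is a product over the same cells under both hypotheses. Take as the factor of $R_Q$ the law under $\omega_Q=0$. By the chain rule, Lemma A.4 and (A.13), the contribution of this level is at most

$$C\,(h/r_l)^d\,(\delta/r_l)^2\,Js_l^4.\tag{A.14}$$

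*Large displacement.* Otherwise $\delta/r_l\ge c$. Take as the factor of $R_Q$ the law under which the reference is unchanged and the warped observation is independent pure noise. The $u_n$ have disjoint supports, and so do the $u_n'$. Hence each of the two divergences is a sum over $n$. Lemma A.4, applied with first argument zero, bounds both by $C(h/r_l)^dJs_l^4$. Since $\delta/r_l\ge c$, the bound (A.14) holds again.

The quantity (A.14) equals $Ch^d\delta^2Jr_l^{4\alpha+d-2}/\tau_l^4$. As $4\alpha+d-2>0$, the sum over $l$ is bounded by a constant times its first term. Altogether,

$$\mathcal K\le\frac{Ch^d\delta^2r^{2\alpha-2}}{\epsilon^2}\Big(\mathbf 1_{\alpha<1}+(r/r_*)^{2\alpha+d}\Big).$$

For $\alpha<1$, this is at most $C\delta^{2+d/\beta}r_*^{2\alpha-2}/\epsilon^2$. For $\alpha>1$, it is at most $C\delta^{(2\beta+2\alpha+d)\kappa+d/\beta}J/\epsilon^4$. In both cases the definition of $\rho_{\rm un}$ gives (A.11).

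Under the joint prior on $(f,\omega)$, the probability of an error less than $c'\delta/2$ is therefore at most $e^{-\sqrt N/4}$. Conditionally on $f\in\mathcal F$, it is at most $e^{-\sqrt N/4}/\Pi(\mathcal F)$, which tends to zero. Finally, all the maps $\phi_\omega$ tend uniformly to the identity, which proves the last assertion of the theorem. □

**Proof of Theorem 4.2** The lower bounds follow from Theorem 4.1. For the class $\mathcal T(M,c_0)$, we use that it has positive $\Pi$-probability when $M$ is large and $c_0$ is small, by Proposition 2.2.

For the upper bound, note that $r_{\rm or}\ge\epsilon^{1/\alpha}$, so that $J_*\le\epsilon^{-d/\alpha}$ in (4.1). Let $J_0=\lceil\epsilon^{-d/\alpha}\rceil$. If $J\le J_0$, apply Theorem 3.1 with $A$ large. The loss is bounded and $\rho\ge\epsilon^{\max(1,1/\alpha)}$, so the exceptional event contributes $O(\rho)$ to the risk. If $J>J_0$, estimate $\phi_j$ from $J_0$ images that include images $1$ and $j$. By (4.1), the resulting rate is $\rho_{\rm or}$.

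If $f$ is known, simulate $J_0$ additional undeformed images and argue in the same way with the admissible class $\{f\}$. □

**Proof of Proposition 5.1** The upper bound follows from Theorem 4.2. For the lower bound it is enough to take $p=1$. Repeat the proof of Theorem 4.1 with $\epsilon^2$ in place of $\eta$. The inequalities (A.3) and (A.12) are unchanged, and (A.11) gives $\mathcal K\le1$ for small $t$.

From an estimator $\hat\phi$, estimate $\omega_Q$ by the value whose deformation is closest to $\hat\phi$ in $L^1(Q)$. Each wrong bit contributes at least $c\delta h^d$ to the loss. By Lemma A.3, any prescribed pattern of wrong bits has probability at most $(1-e^{-1}/4)^N$. For a small constant $\gamma>0$, the probability of fewer than $\gamma N$ wrong bits is thus at most

$$\sum_{k<\gamma N}\binom Nk(1-e^{-1}/4)^N,$$

which tends to zero. With probability tending to one, also conditionally on $f\in\mathcal F$, the loss is therefore at least $c\gamma\delta h^dN\ge c''\rho'$. □
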